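# Joint Multi-Step Prediction Bands From a Single Stream at the Minimax Rate $\sqrt{H/T}$

Claude

*Autonomous unpublished manuscript*

***Abstract*—A system that scales ahead of demand needs a narrow band containing the next $H$ workload values simultaneously. Such a band has $H$ free widths, and a stream of length $T$ holds only $T/H$ disjoint windows, so a parameter count suggests an excess width of order $H/\sqrt T$. We prove that this cost is unavoidable for every method that calibrates offsets from past residuals, copula methods included. We then prove that the problem itself is easier by a factor $\sqrt H$, up to logarithms. Our algorithm, Lagged-Origin Voting (LOV), lets forecasts made at neighboring times vote on each target. On every stream, under the natural feedback delay, its regret in width plus priced joint miscoverage is $O(\sqrt{HT}\log^4T)$ against all choices of $H$ offsets. With a price controller, it misses at most $\alpha T$ windows on every stream. On streams with dependence range $O(H)$, its expected width is also within $\tilde O(\alpha^{-1}\sqrt{H/T})$ of the best valid choice of offsets. For fixed $\alpha$, both rates are minimax optimal up to logarithmic factors. The stream length needed to learn a joint band is therefore linear in the horizon, rather than quadratic.**

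***Index Terms*—Online learning, conformal inference, multi-step forecasting, joint coverage, minimax regret.**

## I. Introduction

Predictive auto-scaling reserves resources before they are needed. A plan for the next $H$ steps fails if demand exceeds it at any step, and unused capacity is wasted. The forecast should therefore be a band with high joint coverage and small total width.

Chen et al. [1] study this task on a single stream. Their ACCI module fits an empirical copula to recent residual vectors, optimizes one quantile per step, and adapts the overall level online. Their analysis concerns coverage and regret against a finite model pool. It leaves open how narrow the band is and how much history its $H$ quantiles require. We seek a method that meets three requirements.

**R1. Cover jointly on every stream.** At most a fraction $\alpha$ of the windows may be missed, although a window is fully observed only after $H$ steps.

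**R2. Compete with every shape.** The benchmark may tune all $H$ widths separately.

**R3. Learn from few horizons.** Workloads drift, so a method that needs a history of order $H^2$ is of little use when $H$ is large.

R2 and R3 appear to conflict. Fitting $H$ parameters to accuracy $\varepsilon$ usually takes $H/\varepsilon^2$ independent examples, and each example occupies $H$ steps of the stream.

The overlap between windows removes the conflict. A forecast made a few steps ago still describes almost all of the current window. Forecasts from $d$ consecutive times describe the same target through $d$ different parameters, so their vote depends only weakly on each parameter. Our contributions are as follows.

1. LOV has regret $\tilde O(\sqrt{HT})$ against all shapes on arbitrary streams (Theorem 1). Standard delayed online learning gives $\tilde O(H\sqrt T)$.
2. With a controller, LOV meets R1 surely and has excess width $\tilde O(\sqrt{H/T})$ for fixed $\alpha$ on streams with dependence range $O(H)$ (Theorem 2).
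3. Every method needs $\Omega(\sqrt{H/T})$, and every residual-based method needs $\Omega(\min\{1,H/\sqrt T\})$ (Theorem 3).

## II. Related Works

*Joint bands.* CopulaCPTS [2] and the optimization methods of [3], [4] learn the shape of a region from exchangeable examples. For a fixed sample, width plus priced misses can be minimized by a minimum cut [5]; see also [6]. On a single series, He and Yang [7] obtain minimax rates for calibrating a given scalar score on overlapping windows. Here the $H$-dimensional shape must itself be learned, and the stream may be adversarial. We know of no earlier guarantee for this task whose sample size is linear in $H$.

*Online conformal inference.* ACI [8] gives long-run coverage on arbitrary streams. The multi-step methods [9], [10] target coverage at each lead separately. Our controller is a delayed version of the safeguarded price update in Bellman conformal inference [11]. Even for $H=1$, the coverage and width of the best interval in hindsight cannot both be matched on arbitrary streams [12]. This is why our adversarial result uses prices and our constrained result uses a weak-dependence condition.

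*Borrowed tools.* Lagged ensembles come from meteorology [13], and randomized voting among prediction sets is studied in [14]. Rounding with a common threshold is standard in online submodular minimization [15], as is interleaving copies to handle delay [16]. We use the Prod update [17] with entropy projections [18]. Our router uses q-digest-style buckets [19] and the entropy potential of cut-matching games [20], [21]. What is new is the multi-scale analysis of lagged votes and its conversion into a regret bound by online routing.

## III. Preliminary

### A. Online Multi-Step Band Forecasting

Fix $2\le H\le T$ and a power of two $K\ge2$. Put $\Lambda=\lceil\log_2(2TK)\rceil$.

**Definition 1 (Stream and Band).** At each *origin* $t=1,\dots,T$, the learner has seen $x_1,\dots,x_{t-1}\in[0,1]$. For each *lead* $j\in\{0,\dots,H-1\}$ it receives measurable candidate sets
$$S_{t,j}(0)\subseteq\dots\subseteq S_{t,j}(K-1)=[0,1].$$
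It issues a *band* $C_t=(C_{t,j})_j$ of measurable subsets of $[0,1]$. The width and the joint miss of the band are
$$W(C_t)=\frac1H\sum_j|C_{t,j}|,\qquad M(C_t)=\mathbf 1\{\exists j:\ x_{t+j}\notin C_{t,j}\}.$$
The *stream* consists of the values and the candidate sets. It is arbitrary but independent of the learner's random choices.

**Definition 2 (Profile).** A *profile* $u\in\{0,\dots,K-1\}^H$ issues $(S_{t,j}(u_j))_j$ at origin $t$. Its width and miss are $W_t(u)$ and $M_t(u)$. For a distribution $\pi$ on profiles, $W_t(\pi)$ and $M_t(\pi)$ are the averages under $\pi$.

Given point forecasts $\hat x_{t,j}\in[0,1]$ and offsets $o_k$, the main examples are *upper bands* $[0,\hat x_{t,j}+o_k]$ and *symmetric bands* $[\hat x_{t,j}-o_k,\hat x_{t,j}+o_k]$, both clipped to $[0,1]$. Take $o_k=k/(K-1)$ with $T<K\le2T$. Then all nonnegative real offsets can be rounded up at a width cost of $2/T$, and $\Lambda=O(\log T)$.

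Let $B$ be the largest power of two with $B\le H$. We split the origins into $n=T/B$ *blocks* of length $B$. We assume that $B$ divides $T$, since leftover origins can use the full band $[0,1]^H$ at a total cost below $H$. As $H<2B$, all targets of block $b$ are observed before block $b+3$ starts.

### B. Performance Criteria

**Definition 3 (Regret).** Block $b$ has prices $\omega_b,\lambda_b\in[0,1]$, which may depend on everything that precedes it. The regret against $u$ is
$$\mathrm{Reg}(u)=\mathbb E\sum_b\sum_{t\in b}\Big[\omega_b\big(W(C_t)-W_t(u)\big)+\lambda_b\big(M(C_t)-M_t(u)\big)\Big].$$

**Definition 4 (Excess Width).** For a random stream, let $\mathcal G_s$ be the stream information available at origin $s$, trivial for $s\le0$. A distribution $\pi$ is *$(m,\rho)$-valid* at level $\alpha$ if
$$\mathbb E\big(\mathbb E[M_t(\pi)\mid\mathcal G_{t-m}]-\alpha\big)_+\le\rho\quad\text{for all }t.$$
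The excess width is $\mathrm{Ex}(\pi)=\frac1T\,\mathbb E\sum_t\big(W(C_t)-W_t(\pi)\big)$.

On a stationary stream, every $\pi$ with miss probability at most $\alpha$ is $(m,\rho)$-valid, with $\rho$ equal to the $\beta$-mixing coefficient at lag $m$.

## IV. Formulation and Modeling

### A. From One Origin to a Committee

Let $p=(p_j)_j$ consist of one distribution on $\{0,\dots,K-1\}$ per lead. We identify a profile with its point masses. Define the linear functions
$$W_t(p)=\frac1H\sum_{j,i}p_{j,i}|S_{t,j}(i)|,\qquad \mu_{t,\tau}(x;p)=\sum_ip_{\tau-t,i}\,\mathbf 1\{x\notin S_{t,\tau-t}(i)\}.$$

A *scale* is a power of two $d$ with $1\le d\le B$. Split a block into consecutive *committees* of $d$ origins. All members of a committee $I$ forecast the targets in $J_I=\{\max I,\dots,\min I+H-1\}$. For $\tau\in J_I$, their vote against a value $x$ is
$$V_{I,\tau}(x)=\frac1d\sum_{t\in I}\mu_{t,\tau}(x;p).$$

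*Voting at scale $d$* works as follows.

- If $d=1$, each origin consults the committee consisting of itself.
- If $d>1$, the first $d$ origins of the block issue the full band. Every other origin consults the committee preceding its own.
- An origin consulting $I$ draws one uniform $U\in(0,1)$. It issues $\{x:V_{I,\tau}(x)<U\}$ for each of its targets $\tau\in J_I$, and $[0,1]$ for its other targets.

For upper bands, $V_{I,\tau}$ is nondecreasing, so the output is again an upper band. Symmetric bands are discussed in Remark 1.

For $t\in I$, let $\tau_d(t)$ be the first maximizer of $V_{I,\tau}(x_\tau)$ over $J_I$. It is the same for all members of $I$.

A *node* is a pair $v=(j,k)$ of a lead and a level. Put $z_v(p)=\sum_{i<k}p_{j,i}$. The *witness* of $t$ at scale $d$ is the node
$$v_d(t)=(j,k),\qquad j=\tau_d(t)-t,\qquad k=\min\{i:x_{t+j}\in S_{t,j}(i)\}.$$
By nestedness, $z_{v_d(t)}(\cdot)=\mu_{t,\tau}(x_\tau;\cdot)$ for $\tau=\tau_d(t)$.

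**Lemma 1.** In each block, voting at scale $d$ has the following properties.

(a) $\mathbb E\sum_tM(C_t)\le\sum_tz_{v_d(t)}(p)$.

(b) $\mathbb E\sum_tW(C_t)\le\sum_tW_t(p)+3d\,\mathbf 1\{d>1\}$.

(c) $z_{v_d(t)}(u)\le M_t(u)$ for every profile $u$.

(d) Each lead carries at most $B/d$ of the witnesses $v_d(t)$.

*Proof.* An origin consulting $I$ misses only if $U\le\max_{\tau\in J_I}V_{I,\tau}(x_\tau)$. This maximum equals $\frac1d\sum_{t\in I}z_{v_d(t)}(p)$. Each committee is consulted at most $d$ times, which gives (a).

A voted set has expected measure $\int(1-V_{I,\tau})$. This is the committee's average expected measure for that target. Hence the voted targets contribute at most $\frac1d\sum_{t\in I}W_t(p)$ to the expected width of one origin. If $d=1$, all targets are voted. Otherwise a consulting origin $t'$ has at most $t'-\min I<2d$ other targets. These, together with the first $d$ origins, cost at most $2dB/H+d\le3d$. This gives (b).

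For (c), $z_{v_d(t)}(u)$ is the indicator that $u$ misses one particular target of origin $t$. For (d), the leads $\tau_d(t)-t$ are distinct within each of the $B/d$ committees. ∎

### B. From One Scale to All Scales

Large committees spread their witnesses evenly over the leads, but waste width. We use all scales, with probabilities roughly proportional to $1/d$.

Fix $0<a\le B/2$, and let $d_0$ be the smallest scale with $d_0\ge2a$. Set $q_d=a/d$ for $d_0<d\le B$, and give $d_0$ the remaining probability. Then $q_{d_0}\ge1/2$, so $q_d\ge a/d$ for all $d_0\le d\le B$. Sums over $d$ range over these scales. If $d_0>1$ then $d_0<4a$, so
$$\sum_d3d\,q_d\,\mathbf 1\{d>1\}\le3a(4+\Lambda).\tag{1}$$

A *link* is an ordered pair of nodes $e=(v,v')$, with linear form $\chi_e=z_v-z_{v'}$. Repeated links count separately. For a profile $u$ we have $|\chi_e(u)|\in\{0,1\}$. Put $e_d(t)=(v_d(t),v_{2d}(t))$ for $d<B$, and $Q_d=\sum_{d'\le d}q_{d'}$.

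**Lemma 2.** For every origin $t$, the following identity of linear forms holds:
$$\sum_dq_dz_{v_d(t)}=z_{v_B(t)}+\sum_{d<B}Q_d\,\chi_{e_d(t)}.\tag{2}$$
Moreover, every profile $u$ satisfies
$$\sum_dq_dz_{v_d(t)}(u)+\sum_{d<B}\frac a{3d}\,|\chi_{e_d(t)}(u)|\le M_t(u).\tag{3}$$

*Proof.* Identity (2) is summation by parts. For (3), put $s_d=M_t(u)-z_{v_d(t)}(u)$, which is nonnegative by Lemma 1(c). Then $|\chi_{e_d(t)}(u)|\le s_d+s_{2d}$. The second sum in (3) is therefore at most $\sum_d\big(\frac a{3d}+\frac{2a}{3d}\big)s_d\le\sum_dq_ds_d$. ∎

By (2), the loss is an evenly spread term plus links. By (3), the learner can afford extra regret $a/(3d)$ for each link on whose two ends the benchmark disagrees. The algorithm uses this allowance to learn the links.

## V. Framework Design

### A. Conception of the Router

The router has parameters $D\ge1$ and an integer $N\ge50\Lambda D$. It receives batches of links $E_1,E_2,\dots$, with at most $T$ links in total. Each batch has at most $D$ endpoints on any lead. On receiving $E_b$, the router outputs an identity of linear forms
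$$\sum_{e\in E_b}\chi_e(p)=\sum_{j,i}g_{b,j,i}\,p_{j,i}+\sum_{e\in E_1\cup\dots\cup E_{b-1}}f_{b,e}\,\chi_e(p).\tag{4}$$

It consists of $\Lambda$ stages. The first stage receives every link. Each stage rewrites some of its links and passes the rest on. Links that leave the last stage are expanded directly in the variables $p_{j,i}$. Every stage keeps its own buckets and its own history.

**Algorithm 1: One Stage, on Its Part of Batch $b$**

1. *Buckets.* For each lead, the buckets are the vertices of the binary tree of dyadic intervals of levels, with every leaf extended by an infinite chain of copies of itself. Put each endpoint $(j,k)$ in the shallowest bucket of lead $j$ that contains $k$ and holds fewer than $N$ endpoints. For a bucket $\beta$ with smallest level $k_\beta$, write $z_\beta=z_{(j,k_\beta)}$. A link with buckets $(\beta,\beta')$ has the rounded form $\bar\chi_e=z_\beta-z_{\beta'}$.

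2. *Walk.* Put $\theta=24\Lambda/N$. A walk at $\beta$ takes one step through a batch as follows. For each endpoint of that batch in $\beta$, it crosses the corresponding link with probability $\theta$ and halts forever with probability $1/N$. These events are mutually exclusive, and otherwise the walk stays at $\beta$. Let $P_b^\beta$ be the law of the final position of a walk from $\beta$ through batches $b,b-1,\dots,1$, with $P_0^\beta=\delta_\beta$.

3. *Test.* A new link with buckets $(\beta,\beta')$ is *close* if $\mathrm{TV}(P_{b-1}^\beta,P_{b-1}^{\beta'})\le1/2$. Pass all other new links on.

4. *Rewrite.* For a close link, let $\nu$ be the distribution proportional to $\min(P_{b-1}^\beta,P_{b-1}^{\beta'})$. Then
$$\bar\chi_e=(z_\beta-\mathbb E_\nu z)-(z_{\beta'}-\mathbb E_\nu z).$$
Reweight each of the two walks according to its final position, so that this position has law $\nu$. Each bracket then telescopes into the expected signed sum of the forms $\bar\chi$ of the earlier links crossed. Finally, write every $\bar\chi$ as the corresponding $\chi$ plus signed *rounding terms*
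$$z_{(j,k)}-z_\beta=\sum_{k_\beta\le i<k}p_{j,i}.$$

All coefficients can be computed by dynamic programming in polynomial time.

### B. Design of the LOV Algorithm

If $n<4\Lambda^6$, LOV always issues the full band. Otherwise it sets
$$a=\frac{B\Lambda^3}{\sqrt n},\quad D_d=\frac{2B}d,\quad N_d=\Big\lceil\frac{10^6\Lambda^5Bd}{a^2}\Big\rceil,\quad \eta_d=\frac{6\Lambda d}a,\quad \eta_0=\frac1{404\Lambda^3\sqrt n}.$$
Then $a\le B/2$, and $d\ge2a$ implies $N_d\ge50\Lambda D_d$.

Three copies of the following learner serve the residue classes of $b$ modulo 3. Thus each copy has complete feedback before its next block. A copy has one router with parameters $(D_d,N_d)$ for each scale $d_0\le d<B$.

Its state is a positive vector $w$. The coordinates are the $p_{j,i}$, with learning rate $\eta_0$, and two variables $y_e^+,y_e^-$ for each link created so far, with rate $\eta_d$ at scale $d$. The state lies in the polyhedron
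$$\mathcal P=\Big\{w\ge0:\ \sum_ip_{j,i}=1\ \text{ for all }j,\quad y_e^+-y_e^-=\chi_e(p)\ \text{ for all created }e\Big\}.$$
Write $\eta(l)$ for the rate of coordinate $l$, and define
$$\mathcal D(w',w)=\sum_l\frac1{\eta(l)}\Big(w'_l\ln\frac{w'_l}{w_l}-w'_l+w_l\Big).$$
Initially every $p_j$ is uniform and there are no links.

**Algorithm 2: LOV on Block $b$, With Current Weights $p^b$**

1. Draw $d$ from $(q_d)$ and vote at scale $d$ with weights $p^b$.
2. Draw $\xi_b\sim\mathrm{Bernoulli}(\lambda_b)$. When the feedback is complete, compute the witnesses of $p^b$ at all scales and form the linear function
$$G_b(p)=\sum_{t\in b}\Big[\omega_bW_t(p)+\xi_b\sum_dq_dz_{v_d(t)}(p)\Big].$$
3. If $\xi_b=1$, create the links $e_d(t)$ and send them to the router of scale $d$. If $\xi_b=0$, send empty batches.
4. Use (2) and (4), and replace $\chi_e$ by $y_e^+-y_e^-$ for each earlier link. This gives a vector $c_b$ with $G_b(p)=\langle c_b,w\rangle$ on the old polyhedron.
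5. Set $\tilde w_l=w_l(1-\eta(l)c_{b,l})$. Append $y_e^\pm=1/T$ for each new link. The new state minimizes $\mathcal D(\cdot,\tilde w)$ over the new polyhedron.

By Lemma 1(d), the batches in step 3 have at most $D_d$ endpoints per lead. Step 5 is a convex program of size polynomial in $T$ and $K$, which we treat as solved exactly.

### C. The Coverage Controller

Given $\alpha\in(0,1)$ and an integer lag $m\ge0$, set
$$r=3+\lceil m/B\rceil,\qquad\gamma=\sqrt{r/n},\qquad\alpha'=\alpha-2\gamma.$$
If $\gamma>\alpha/4$, always issue the full band. Otherwise let $\bar M_b$ be the fraction of windows missed in block $b$, and set
$$\lambda_1=\dots=\lambda_r=0,\qquad\lambda_{b+r}=\big(\lambda_b+\gamma(\bar M_b-\alpha')\big)_+.\tag{5}$$
A block with $\lambda_b\le1$ is *active* and uses LOV with prices $(\alpha',\lambda_b)$. Any other block issues the full band and gives LOV the prices $(0,0)$.

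## VI. Theoretical Analysis

### A. The Effectiveness of a Single Scale

A simple algorithm already needs only $O(\varepsilon^{-3}\log K)$ horizons of data for average regret $\varepsilon$, whatever the value of $H$.

**Proposition 1.** Voting at one scale $d$, with exponential weights for each lead, achieves
$$\mathrm{Reg}(u)\le H\sqrt{6T\ln K/d}+(6dT/H)\,\mathbf 1\{d>1\}.$$
A suitable $d$ gives regret $O\big(T^{2/3}(H\ln K)^{1/3}\big)$.

*Proof.* Use three interleaved copies and the block loss $\sum_t[\omega_bW_t(p)+\lambda_bz_{v_d(t)}(p)]$. By Lemma 1(d), its coefficients on lead $j$ lie in an interval $[0,h_j]$ with $h_j\le2B/d$ and $\sum_jh_j\le2B$. Exponential weights with rate $\eta$ has regret at most $\ln K/\eta+\frac\eta8\sum h^2$ for losses with ranges $h$. Summing over leads and copies gives $3H\ln K/\eta+\eta nB^2/(2d)$. Optimize $\eta$ and apply Lemma 1(a)–(c).

For the last claim, take the largest scale $d\le\max\{1,H(H\ln K/T)^{1/3}\}$. If this maximum exceeds $B$, the trivial bound $2T$ suffices. ∎

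The choice $d=1$ is the standard approach and gives $O(H\sqrt{T\log K})$.

### B. The Effectiveness of the Router

**Lemma 3.** For every link $e$, batch $b$, pair $(j,i)$ and profile $u$, the coefficients in (4) satisfy
$$|f_{b,e}|\le100\Lambda^2D/N,\qquad\sum_b|f_{b,e}|\le100\Lambda^2,$$
$$|g_{b,j,i}|\le100\Lambda^3D,\qquad\sum_{b,j}|g_{b,j,u_j}|\le100\Lambda^3HN.$$

*Proof.* Consider a stage that receives $L$ links in total, $L_b$ of them in batch $b$. Let $\deg_b(\beta)\le D$ be the number of endpoints of batch $b$ in bucket $\beta$.

*Step 1: few links are passed on.* A nonempty bucket is a root or a child of a full bucket, and at most $2L/N$ buckets are full. So at most $H+4L/N$ buckets are ever used. Their number is also at most $2T$, so every distribution on them has entropy at most $\Lambda$. Summing over these buckets, define
$$\Phi_b=\sum_\beta\mathrm{Ent}(P_b^\beta).$$
Then $\Phi_0=0$ and $\Phi_b\le\Lambda(H+4L/N)$.

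The law $P_b^\beta$ is a mixture with three kinds of components:

- $\frac12(P_{b-1}^\beta+P_{b-1}^{\beta'})$, with weight $2\theta$, for each endpoint of batch $b$ in $\beta$, where $\beta'$ holds the other end of the link;
- $\delta_\beta$, with weight $\deg_b(\beta)/N$;
- $P_{b-1}^\beta$, with the remaining weight, which is nonnegative because $(2\theta+1/N)D\le1$.

For a link whose two buckets have laws $P,P'$ at time $b-1$, put
$$\mathrm{JS}_e=\mathrm{Ent}\Big(\frac{P+P'}2\Big)-\frac{\mathrm{Ent}(P)+\mathrm{Ent}(P')}2.$$
Concavity of entropy gives
$$\Phi_b-\Phi_{b-1}\ge4\theta\sum_{e\text{ in batch }b}\mathrm{JS}_e-\frac{2\Lambda L_b}N.$$
The quantity $\mathrm{JS}_e$ is the mean relative entropy of $P$ and $P'$ from their midpoint. Pinsker's inequality gives $\mathrm{JS}_e\ge\mathrm{TV}(P,P')^2/2$, which exceeds $1/8$ for a link that is passed on. If $L'$ links are passed on, summing over $b$ gives $\theta L'/2\le\Lambda(H+6L/N)$. That is,
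$$L'\le HN/12+L/2.$$
Hence at most $HN/6+T2^{-\Lambda}\le HN/2$ links leave the last stage.

*Step 2: earlier links are lightly used.* Reweighting multiplies path probabilities by at most 2, because the minimum defining $\nu$ has mass at least $1/2$.

Fix a link $e$ of batch $b'$, and let $\phi_{b,e}$ be its coefficient at this stage for a batch $b>b'$. Start one walk from every endpoint of batch $b$ and run it through batches $b-1,\dots,1$. Then $|\phi_{b,e}|$ is at most twice the expected number of these walks that cross $e$.

Let $A_b$ be the matrix of non-halting transitions through batch $b$. It is symmetric and nonnegative, and $A_b\mathbf 1=\mathbf 1-\deg_b/N$. By symmetry, the expected numbers of unhalted walks at the buckets, on entering batch $b'$, form the vector
$$\zeta_b=A_{b'+1}\cdots A_{b-1}\deg_b.$$
The matrices are substochastic, so $\zeta_b\le D\mathbf 1$. Substituting $\deg_b=N(\mathbf 1-A_b\mathbf 1)$ makes the sum over $b$ telescope, so $\sum_{b>b'}\zeta_b\le N\mathbf 1$. The link is crossed with probability $\theta$ from either end. Therefore
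$$|\phi_{b,e}|\le4\theta D=96\Lambda D/N,\qquad\sum_b|\phi_{b,e}|\le4\theta N=96\Lambda.\tag{6}$$
Summing over the $\Lambda$ stages proves the bounds on $f$.

*Step 3: rounding terms are small.* A rounding term contains $p_{j,i}$ only if its bucket belongs to lead $j$ and contains both $i$ and $i+1$. There are at most $\log_2K$ such buckets. So $p_{j,i}$ occurs in the rounding terms of at most $\Lambda N$ endpoints of a stage.

The new links thus contribute at most $D$ per batch, and $\Lambda N$ in total, to the absolute coefficient of $p_{j,i}$. By (6), the earlier links contribute at most $96\Lambda^2D$ per batch and $96\Lambda^2N$ in total. Over all stages this is at most $97\Lambda^3D$ per batch and $97\Lambda^3N$ in total.

Finally, the links leaving the last stage add at most $D$ to each $|g_{b,j,i}|$. They have at most $HN$ endpoints, and each adds at most 1 to $\sum_{b,j}|g_{b,j,u_j}|$. ∎

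### C. The Effectiveness of LOV

**Theorem 1.** For every stream, all prices as in Definition 3, and every profile $u$, LOV satisfies
$$\mathrm{Reg}(u)=O\big(\Lambda^4\sqrt{HT}\big)$$
with an absolute constant.

*Proof.* If $n<4\Lambda^6$, the regret is at most $T\le2\Lambda^3\sqrt{HT}$. Otherwise fix one of the three copies. Until Step 4, sums over $b$ range over its blocks, and all statements hold for every outcome of the randomness.

*Step 1: size of the coefficients.* The width term contributes at most $B/H\le1$ to the coefficient $c_{b,j,i}$ of $p_{j,i}$. By Lemma 1(d), the terms $z_{v_B(t)}$ also contribute at most 1. Lemma 3 and $d_0\ge2a$ give
$$|c_{b,j,i}|\le2+100\Lambda^3\sum_d\frac{2B}d\le2+\frac{200\Lambda^3B}a\le202\sqrt n.$$
Next, $D_dN_d=O(\Lambda^5B^2/a^2)=O(n/\Lambda)$. So each router satisfies
$$\sum_{b,j}g_{b,j,u_j}^2\le10^4\Lambda^6HD_dN_d=O(\Lambda^5Hn).$$
There are at most $\Lambda$ routers and $Q_d\le1$. Minkowski's inequality gives
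$$\sum_{b,j}c_{b,j,u_j}^2=O(\Lambda^7Hn).\tag{7}$$

For a link of scale $d$, the coefficients of $y_e^\pm$ are $\pm Q_df_{b,e}$. Since $D_d/N_d\le2a^2/(10^6\Lambda^5d^2)$, Lemma 3 gives
$$\eta_d|f_{b,e}|\le\frac12,\qquad\eta_d\sum_bf_{b,e}^2\le\eta_d\cdot10^4\Lambda^4\frac{D_d}{N_d}\le\frac a{6d}.\tag{8}$$
In particular, $|\eta(l)c_{b,l}|\le1/2$ for every coordinate, so $\tilde w$ is positive. The projection exists and is positive, because the objective is coercive and $\mathcal P$ contains a positive point.

*Step 2: the potential.* Extend $u$ to $w^*\in\mathcal P$ by setting $y_e^\pm=(\pm\chi_e(u))_+$. For $|s|\le1/2$ we have $-\ln(1-s)\le s+s^2$. Hence the multiplicative step satisfies
$$\langle c_b,w-w^*\rangle\le\mathcal D(w^*,w)-\mathcal D(w^*,\tilde w)+\sum_l\eta(l)\,w_l^*\,c_{b,l}^2.$$
The left side equals $G_b(p^b)-G_b(u)$.

The divergence from $w^*$ starts at $H\ln K/\eta_0$. Appending a link of scale $d$ increases it by at most
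$$\frac{|\chi_e(u)|\ln T+2/T}{\eta_d}\le\frac a{6d}|\chi_e(u)|+\frac2T.$$
Projection does not increase it, by the Pythagorean inequality for Bregman divergences.

There are at most $\Lambda T$ links. Write $d(e)$ for the scale of $e$. Telescoping and using (8), we obtain
$$\sum_b\big(G_b(p^b)-G_b(u)\big)\le\frac{H\ln K}{\eta_0}+\eta_0\sum_{b,j}c_{b,j,u_j}^2+2\Lambda+\sum_e\frac a{3d(e)}|\chi_e(u)|.$$
By (7), the first three terms total $O(\Lambda^4H\sqrt n)$.

*Step 3: paying for the links.* Links are created exactly in the blocks with $\xi_b=1$. Inequality (3) therefore absorbs the last sum:
$$\sum_bG_b(p^b)\le\sum_b\sum_{t\in b}\big[\omega_bW_t(u)+\xi_bM_t(u)\big]+O(\Lambda^4H\sqrt n).\tag{9}$$

*Step 4: returning to the bands.* Condition on the stream and on all randomness of earlier blocks. This fixes $p^b$, its witnesses and the prices, and $\xi_b$ has conditional mean $\lambda_b$. By Lemma 1 and (1), the expected priced loss of block $b$ is at most $\mathbb E\,G_b(p^b)+3a(4+\Lambda)$.

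Take expectations in (9) and add the three copies. The regret is
$$O(\Lambda^4H\sqrt n+na\Lambda)=O(\Lambda^4H\sqrt n).$$
Finally, $H\sqrt n\le\sqrt{2HT}$. ∎

### D. The Effectiveness of the Controller

**Theorem 2.** LOV with the controller (5) has the following properties.

(a) On every stream and for every outcome of the randomness, $\sum_tM(C_t)\le\alpha T$.

(b) On a random stream, every $(m,\rho)$-valid $\pi$ satisfies
$$\mathrm{Ex}(\pi)=O\Big(\frac1\alpha\Big[\Lambda^4\sqrt{H/T}+\sqrt{m/T}+\rho\Big]\Big).$$

*Proof.* Note that $\gamma^2\le(4H+m)/T$. If $\gamma>\alpha/4$, both claims are immediate. Otherwise $\alpha'\ge\alpha/2$.

(a) An inactive block has no misses, so $\lambda_b\le1+\gamma\le2$ for all $b$. Summing (5) along each residue class modulo $r$ gives
$$\sum_b\bar M_b\le\alpha'n+2r/\gamma=\alpha n.$$

(b) Let $\pi'$ follow $\pi$ with probability $\alpha'/\alpha$ and use the full profile otherwise. Then
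$$W_t(\pi')\le W_t(\pi)+\frac{2\gamma}\alpha,\qquad M_t(\pi')-\alpha'=\frac{\alpha'}\alpha\big(M_t(\pi)-\alpha\big).$$
For $t$ in block $b$, the choice of $r$ makes $\lambda_b$ a function of $\mathcal G_{t-m}$ and the learner's independent randomness. Validity of $\pi$ gives
$$\mathbb E\big[\lambda_b\mathbf 1\{\lambda_b\le1\}\,(M_t(\pi')-\alpha')\big]\le\rho.$$
Apply Theorem 1 conditionally on the stream and average over $u\sim\pi'$. This controls the active blocks. In an inactive block,
$$\alpha'W(C_t)+\lambda_b(M(C_t)-\alpha')=\alpha'(1-\lambda_b)\le0.$$
Adding the two kinds of blocks yields
$$\mathbb E\Big[\alpha'\sum_tW(C_t)+B\sum_b\lambda_b(\bar M_b-\alpha')\Big]\le\alpha'\,\mathbb E\sum_tW_t(\pi')+\rho T+O(\Lambda^4\sqrt{HT}).$$
Squaring (5) gives $\lambda_{b+r}^2\le\lambda_b^2+2\gamma\lambda_b(\bar M_b-\alpha')+\gamma^2$. Hence $\sum_b\lambda_b(\bar M_b-\alpha')\ge-\gamma n/2$. Substitute this and divide by $\alpha'T$. ∎

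The ensemble setting of [1] costs one further term.

**Corollary 1.** Suppose each model in a pool $\mathcal F$ supplies its own candidate sets. Theorems 1 and 2 hold against pairs of a model and a profile, with $\Lambda^4$ replaced by $\Lambda^4+\sqrt{\ln|\mathcal F|}$.

*Proof.* Simulate LOV for every model. In each block, select one simulation by three interleaved copies of exponential weights. Block losses lie in $[0,2B]$, so the selection adds regret $O(B\sqrt{n\ln|\mathcal F|})=O(\sqrt{HT\ln|\mathcal F|})$. The proof of Theorem 2 uses LOV only through its regret bound. ∎

**Remark 1 (Symmetric Bands).** The theorems apply to symmetric bands as stated, but a voted set may be a finite union of intervals. Single intervals can be enforced at the following cost.

The upper-bound proofs only need the size at a target to be a measure of mass at most 1, known once the target is observed. They also allow a target to consist of two points that must both be covered. The witness then maximizes over the points as well.

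Work on two copies of $[0,1]$. Represent $[l,h]$ by $[l,1]$ on the first copy and $[0,h]$ on the second, and place the target $x$ on both. Use Lebesgue measure on $[0,x]$ in the first copy and on $[x,1]$ in the second. Votes are monotone on each copy, so every output is an interval, possibly empty. Its size $(x-l)_++(h-x)_+$ is at least its length.

Thus the same bounds hold with interval outputs, provided the benchmark is charged its length plus its distance from the true value.

## VII. Lower Bounds

Call a learner *residual-based* if it issues upper or symmetric bands around the current forecasts, with nonnegative offsets that are a randomized function of the observed residuals $x_{s+j}-\hat x_{s,j}$, $s+j<t$. For a given forecaster, this includes ACCI [1] and CopulaCPTS [2] with residual scores.

Fix $\alpha=1/4$ and the four offsets $0,\frac14,\frac12,1$. Let
$$\Delta=\Big(\frac1T\,\mathbb E\sum_tM(C_t)-\frac14\Big)_+$$
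be the coverage deficit.

**Theorem 3.** There is an absolute constant $c>0$ such that the following hold for upper bands and for symmetric bands.

(a) For every learner, some i.i.d. stream and some $(0,0)$-valid $\pi$ satisfy $\mathrm{Ex}(\pi)+2\Delta\ge c\sqrt{H/T}$. With prices $(\frac12,1)$, every learner also has regret at least $c\sqrt{HT}$ on some i.i.d. stream.

(b) If $H\ge4$, then for every residual-based learner, some random stream and some $(H,0)$-valid $\pi$ satisfy $\mathrm{Ex}(\pi)+2\Delta\ge c\min\{1,H/\sqrt T\}$.

*Proof.* Below, $\bar{\mathbb E}$ also averages over a uniformly random origin.

(a) All forecasts are 0. For $\sigma=\pm1$ and $0<\varepsilon\le0.02$, define $s$ and $s_\sigma$ by
$$(1-s)^H=\tfrac12,\qquad(1-s_\sigma)^H=\tfrac34+\sigma\varepsilon.$$
Each $x_t$ is 0 with probability $1-s$, uniform on $(0,\frac12]$ with probability $s-s_\sigma$, and uniform on $(\frac12,1]$ with probability $s_\sigma$. By the power mean inequality,
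$$\Big(\frac{1+2^{-1/H}}2\Big)^H\le\Big(\frac{1+2^{-1/2}}2\Big)^2<0.73.$$
Hence $s\ge2s_\sigma$. The distribution function $F$ is therefore concave on $[0,1]$, and a set of measure $w$ has probability at most $F(w)$.

By independence, the AM–GM inequality and concavity, a band of width $W$ covers with probability at most $F(W)^H$. The function $F^H$ is convex on each half of $[0,1]$, with values $\frac12,\frac34+\sigma\varepsilon,1$ at $0,\frac12,1$. Put $\psi(W)=1-|2W-1|$. The miss probability is then at least
$$\frac{1-W}2-\sigma\varepsilon\,\psi(W).\tag{10}$$
It follows that $\bar{\mathbb E}_\sigma W+2\Delta\ge\frac12-2\sigma\varepsilon\,\bar{\mathbb E}_\sigma\psi$.

We compare with profiles that use one offset at all leads. For $\sigma=-1$, the equal mixture of offsets 0 and 1 is valid and has width $\frac12$. For $\sigma=1$, use offset $\frac12$ with probability $1/(1+4\varepsilon)$ and offset 0 otherwise. This is valid and has width $\frac12-\frac{2\varepsilon}{1+4\varepsilon}$.

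Let $\mathrm{TV}$ be the total variation distance between the two laws of $(x_1,\dots,x_T)$. The two values of $\mathrm{Ex}+2\Delta$ sum to at least
$$\frac{2\varepsilon}{1+4\varepsilon}-2\varepsilon\,\mathrm{TV}.$$
Both $s_\sigma$ and $s-s_\sigma$ are $\Theta(1/H)$, and $|s_1-s_{-1}|=O(\varepsilon/H)$. So the relative entropy between the two laws is $O(T\varepsilon^2/H)$. Taking $\varepsilon$ to be a small constant times $\sqrt{H/T}$ gives $\mathrm{TV}\le1/4$ and proves the first claim.

By (10), the learner's expected priced loss per origin is at least $\frac12-\sigma\varepsilon\,\bar{\mathbb E}_\sigma\psi$. Offset $\frac12$ attains $\frac12-\varepsilon$ when $\sigma=1$, and offset 1 attains $\frac12$. The two regrets therefore sum to at least $\varepsilon T(1-\mathrm{TV})$, which proves the second claim.

(b) Put $h=\lfloor H/2\rfloor$ and $\kappa=\lfloor H/4\rfloor$. Call the last $2\kappa$ leads *special* and group them in pairs. Give the two leads of each pair opposite signs $\sigma_j=\pm1$. Let $\varepsilon=\frac14\min\{1,\sqrt{\kappa h/T}\}$.

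Set $x_t\equiv\frac12$, and split the origins into epochs of length $h$. Independently in each epoch, select special lead $j$ with probability $(1+\varepsilon\sigma_j)/(4\kappa)$, and select no lead with probability $\frac12$. Throughout the epoch, the forecast is $\frac14$ at the selected lead and $\frac12$ at all other leads.

Special leads are at least $h$. Hence a residual-based learner's offsets depend only on its own randomness and on the selections of earlier epochs.

Round each special offset down to 0 or $\frac14$, and every other offset to 0. This changes no miss and increases no width. Let $A$ be the set of leads with offset $\frac14$, and put $\sigma(A)=\sum_{j\in A}\sigma_j$. The width is a term independent of $A$ plus $c_0|A|/H$, where $c_0=\frac14$ for upper bands and $c_0=\frac12$ for symmetric bands. The miss probability is
$$\frac12-\frac{|A|+\varepsilon\sigma(A)}{4\kappa}.$$
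Consequently,
$$\bar{\mathbb E}|A|+4\kappa\Delta\ge\kappa-\varepsilon\,\bar{\mathbb E}\,\sigma(A).$$

Flipping the signs of one pair changes the law of one selection by relative entropy
$$\frac\varepsilon{2\kappa}\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac{2\varepsilon^2}\kappa.$$
There are at most $T/h$ earlier epochs. By Pinsker's inequality, the flip changes the law of $A$ by at most $1/4$ in total variation. So, averaged over uniformly random signs, each pair contributes at most $1/4$ to $\bar{\mathbb E}\,\sigma(A)$. Some choice of signs therefore has
$$\bar{\mathbb E}|A|+4\kappa\Delta\ge\kappa(1-\varepsilon/4).$$

Let $\pi$ use $A=\{j:\sigma_j=1\}$ with probability $1/(1+\varepsilon)$ and $A=\emptyset$ otherwise. Its miss probability given $\mathcal G_{t-H}$ is exactly $\frac14$. Its mean value of $|A|$ is $\kappa/(1+\varepsilon)\le\kappa(1-4\varepsilon/5)$. Since $4c_0\kappa/H\le2$,
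$$\mathrm{Ex}(\pi)+2\Delta\ge\frac{c_0\kappa\varepsilon}{2H}\ge c\min\{1,H/\sqrt T\}.\qquad∎$$

## VIII. Conclusion

At a fixed miscoverage level and with dependence range $O(H)$, a jointly valid $H$-step band within $\varepsilon$ of the best width can be learned from $\tilde O(H/\varepsilon^2)$ observations of one stream. Theorem 3 shows that this is optimal up to logarithms, and that calibrating offsets from residuals requires $\Omega(H^2/\varepsilon^2)$ observations in the worst case. The saving comes from combining forecasts of the same target made at different origins.

These results are theoretical, and we report no experiments. The constants in LOV are large, so the single-scale method of Proposition 1 is the natural one to test in practice. The coverage guarantee is a time average, not a conditional one. Three questions remain open: the exact logarithmic factor, the optimal dependence on $\alpha$, and whether the distance term in Remark 1 can be removed.
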